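\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}

\title{Erasing and Merging Shapes via Allen-Cahn Nonlinear Convection:\\ The Sharp Threshold for Backward Uniqueness on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solano, Darbon and Younes compare shapes of different topologies by steering a phase field with a normal velocity in a subcritical space $L^p_tL^r_x$. This paper determines when that evolution can destroy information, on a periodic domain of dimension $d\geq2$. The underlying question is backward uniqueness for the heat equation with an unbounded drift. Given a positive nondecreasing function $\omega$, we prove that backward uniqueness holds on the torus for all drifts satisfying $\sup_t\|b(t)\|_{L^r}\leq C\omega(r)$, $2\leq r<\infty$, if and only if $\int^\infty\omega(r)^{-2}dr=\infty$. In particular, a nonzero real solution can vanish in finite time while its drift stays bounded in every $L^r$ with $r<\infty$. For the periodic alignment model, we show that the evolution is injective under every admissible control if and only if $r=\infty$. When $r<\infty$, every shape that is neither null nor of full measure can be steered exactly to a uniform gray image. If, in addition, all smooth vector fields are allowed as diffeomorphic controls, two distinct shapes that do not jointly cover the torus can be sent to the same image by a common control precisely when neither contains the other. Globally integrable controls on $\R^d$ are not treated.
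\end{abstract}

\section{Introduction}

Much of the value of a registration comes from the fact that it can be undone. In large deformation diffeomorphic metric mapping \cite{BMTY}, labels travel from a template to a target and back, and different shapes remain different after a common deformation. The price is a fixed topology. Metamorphosis \cite{TY} lifts this restriction for images, and level-set motion \cite{OS} lifts it for shapes. Level-set motion, however, forgets its initial state: an erosion sends all sufficiently small shapes to the empty set.

Solano, Darbon and Younes \cite{SDY} identify this irreversibility as the main obstacle to using level sets in shape analysis. They propose to align shapes by controlling the equation
\begin{equation}\label{eq:main}
\partial_tf=\frac{\sigma^2}{2}\Delta f+I(f)+u|\nabla f|-v^T\nabla f,
\end{equation}
where $f(0)$ is a characteristic function, $I$ is a bistable reaction, $v$ is a regular vector field and $u$ is a normal velocity. They prove forward well-posedness on $\R^d$ for $u\in L^p_tL^r_x$ with $d/r+2/p<1$, which is the subcritical Ladyzhenskaya--Prodi--Serrin range. The heat flow is injective, and a subcritical control is negligible at small scales. One might therefore expect \eqref{eq:main} to change topology without losing information. Since the difference $w$ of two solutions satisfies, after rescaling time,
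\begin{equation}\label{eq:ineq}
|\partial_tw-\Delta w|\leq a\,(|\nabla w|+|w|),
\end{equation}
with $a$ a constant multiple of $1+|u|+|v|$, this is a question of backward uniqueness: does $w(T)=0$ force $w=0$?

For $a\in L^2_tL^\infty_x$ the answer is classical and positive \cite{LM,AN,BT,Ghi}. Kukavica \cite{Kuk} refined the underlying convexity method by logarithmic factors, and Escauriaza, Seregin and \v Sver\'ak \cite{ESS} treated bounded coefficients in exterior domains. Bounded drifts can produce double exponential decay \cite{KLP,Rowan}; see \cite{KX} for recent quantitative work. The classical examples of extinction in finite time \cite{Miller}, which descend from the construction of Pli\'s \cite{Plis}, use a rough principal part. For unbounded drifts, Koch and Tataru \cite{KT} prove unique continuation within a time slice, which does not prevent a whole slice from vanishing. Kukavica and Le \cite{KL} bound orders of vanishing given a bound on the Dirichlet quotient $\|\nabla w\|_{L^2}^2/\|w\|_{L^2}^2$. We know of no earlier example of extinction for the scalar heat equation with a subcritical drift.

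We show that the expectation is false on the torus, in every dimension $d\geq2$ and for every finite $r$. We also locate the exact threshold, which lies between the spaces $L^r$ and $L^\infty$ and is an integral condition on the growth of $\|a\|_{L^r}$ as $r\to\infty$. Its sufficiency follows quickly from known methods. The main contribution is its necessity, proved by an explicit real solution. We then use this solution to decide which images can be erased by \eqref{eq:main}, and which pairs of shapes can be merged.

Section \ref{sec:main} states the results. Section \ref{sec:unique} proves backward uniqueness under the integral condition, and Section \ref{sec:ext} constructs the vanishing solution when the condition fails. Section \ref{sec:shapes} applies the construction to shapes.

\section{Main theorem}\label{sec:main}
\subsection{Summary of notation}

Throughout, $d\geq2$ and $\T^d=(\R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to have mass one. We set $P=\partial_t-\Delta$. For a space-time derivative $\partial^\alpha$, the order $|\alpha|$ counts each time derivative twice. The gradient and the Hessian $D^2$ are spatial, and matrices carry the Frobenius norm. A \emph{flat critical point} of a function is a point where both its gradient and its Hessian vanish.

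An \emph{image} is a measurable function from $\T^d$ to $[0,1]$. A \emph{shape} is a measurable set $S$, considered up to null sets and identified with the image $\mathbf 1_S$.

For a nondecreasing function $\omega:[2,\infty)\to(0,\infty)$, the Yudovich space $Y_\omega$ is defined by the norm
\[
\|a\|_\omega=\sup_{2\leq r<\infty}\frac{\|a\|_{L^r(\T^d)}}{\omega(r)}.
\]
It contains $L^\infty$ and is contained in every $L^r$ with $r<\infty$. For $\omega=1$ it equals $L^\infty$. For $\omega(r)=r^{1/s}$ it consists of the functions such that $\exp(c|a|^s)$ is integrable for some $c>0$.

By a solution on $[0,T]$ we mean a distributional solution in the energy class $C([0,T],L^2)\cap L^2([0,T],H^1)$.

\subsection{Useful properties of energy solutions}

Fix $r_0>d$. The H\"older and Gagliardo--Nirenberg inequalities give
\begin{equation}\label{eq:GN}
\|a\phi\|_{L^2}\leq C\|a\|_{L^r}\|\phi\|_{L^2}^{1-d/r}\|\phi\|_{H^1}^{d/r},\qquad r_0\leq r\leq\infty.
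\end{equation}
By interpolation between the two endpoints, $C$ does not depend on $r$. The following consequences are standard; see \cite[Chapter III]{LSU} and \cite{AS}.

\begin{Lemma}\label{lem:energy}
Let $a\in L^p([0,T],L^r)$ with $r<\infty$ and $d/r+2/p<1$, and let $h\in L^2([0,T],L^2)$. Suppose that $w$ solves $|Pw|\leq a(|\nabla w|+|w|)+h$.
\begin{enumerate}[label=(\roman*)]
\item One has $\frac{d}{dt}\|w\|_{L^2}^2\leq C\big(1+\|a\|_{L^r}^{2r/(r-d)}\big)\|w\|_{L^2}^2+\|h\|_{L^2}^2$.
\item For every $t_0>0$, $w\in L^2([t_0,T],H^2)\cap H^1([t_0,T],L^2)$.
\item If $h=0$ and $w(0)\geq0$, then $w\geq0$. If moreover $w(0)\neq0$, then $w(T)>0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write the inequality as a linear equation with measurable coefficients bounded by $a$. Testing with $w$ and using \eqref{eq:GN} gives (i). Testing Galerkin approximations with $(1-\Delta)w$, from a time at which $w\in H^1$, produces a solution with the regularity in (ii), and it equals $w$ by (i). Testing with the negative part of $w$ gives $w\geq0$ in (iii). Strict positivity follows from the Harnack inequality of Aronson and Serrin \cite{AS}, which holds for nonnegative solutions when the lower order coefficients are in $L^p_tL^r_x$ with $d/r+2/p<1$.
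\end{proof}

\subsection{Main result}

The dividing condition is
\begin{equation}\label{eq:O}
\int_2^\infty\frac{dr}{\omega(r)^2}=\infty.
\end{equation}

\begin{Theorem}\label{thm:BU}
Let $d\geq2$ and let $\omega$ be positive and nondecreasing.
\begin{enumerate}[label=(\roman*)]
\item Assume \eqref{eq:O}, and let $a\in L^p([0,T],Y_\omega)$ with $p>2$. If $w$ solves \eqref{eq:ineq} on $[0,T]\times\T^d$ and $w(T)=0$, then $w=0$.
\item Assume that \eqref{eq:O} fails. For some $T>0$, which can be taken arbitrarily small, there are a real function $w$ and a real vector field $b$, both smooth on $[0,T)\times\T^d$, such that
\[
\partial_tw=\Delta w+b^T\nabla w,\qquad \sup_{t<T}\|b(t)\|_\omega<\infty,\qquad w(0)\neq0,\qquad \lim_{t\to T}\|w(t)\|_{C^2}=0.
\]
Moreover, $\|b(t)\|_{L^r}\to0$ as $t\to T$, for every $r<\infty$.
\end{enumerate}
\end{Theorem}

We next describe the periodic version of the control system of \cite{SDY}.

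\begin{Definition}\label{def:system}
Let $\sigma>0$, $W\geq0$, $p\in(2,\infty]$ and
\[
I(\xi)=W\xi^2(\xi-1)^2(\xi-1/2)\mathbf 1_{[0,1]}(\xi).
\]
Let $V$ be a Hilbert space continuously embedded in $C^1(\T^d,\R^d)$. Let $Y$ be either $L^r(\T^d)$ with $d/r+2/p<1$, or a space $Y_\omega$. A control is a pair $(u,v)\in L^p([0,1],Y)\times L^p([0,1],V)$.
\end{Definition}

For each control and each initial image, \eqref{eq:main} has a unique solution. Indeed, \eqref{eq:GN} makes the Duhamel map used in \cite{SDY} a contraction in the energy class on short intervals. By Lemma \ref{lem:energy}(iii), the solution takes its values in $[0,1]$. A spatially constant function $\theta(t)$ with $\dot\theta=I(\theta)$ is a solution for every control. We call it a \emph{uniform solution}; one example is $\theta=1/2$.

\begin{Theorem}\label{thm:shapes}
Consider \eqref{eq:main} on $\T^d$, $d\geq2$, in the setting of Definition \ref{def:system}.
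\begin{enumerate}[label=(\roman*)]
\item If $Y=L^\infty$, or $Y=Y_\omega$ and \eqref{eq:O} holds, then $f(0)\mapsto f(1)$ is injective for every control.
\end{enumerate}
In the remaining cases, and in particular when $Y=L^r$ with $r<\infty$, the following hold.
\begin{enumerate}[label=(\roman*),start=2]
\item (Erasing.) Let $\theta$ be a uniform solution and $f_0$ an image different from the constant $\theta(0)$. Some control steers $f_0$ to $f(1)=\theta(1)$ if and only if
\[
\operatorname{ess\,inf}f_0<\theta(0)<\operatorname{ess\,sup}f_0.
\]
One can then take $v=0$. In particular, every shape with $0<|S|<1$ can be steered exactly to the constant $1/2$.
\item (Merging.) Suppose that $V$ contains all smooth vector fields. Let $S_0,S_1$ be distinct shapes with $|S_0\cup S_1|<1$. There is a single control under which $\mathbf 1_{S_0}$ and $\mathbf 1_{S_1}$ reach the same image at time $1$ if and only if $|S_0\setminus S_1|>0$ and $|S_1\setminus S_0|>0$.
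\end{enumerate}
\end{Theorem}

We add some comments on these statements.

\begin{enumerate}[label=\textbf{\arabic*.},wide]
\item For $\omega(r)=r^{1/s}$, condition \eqref{eq:O} means $s\geq2$. Thus backward uniqueness holds for drifts with Gaussian tails and fails for exponentially integrable drifts. On a finer scale, it holds for $\omega(r)=\sqrt{r\log r}$ and fails for $\omega(r)=\sqrt r\log r$.

\item The solution in Theorem \ref{thm:BU}(ii) is made of two waves of frequency $n(t)\to\infty$. The first fills the torus and needs almost no drift, but it is not periodic. The second oscillates along a thin strip, where it is much larger than the first and hides the failure of periodicity. The drift has size $m$ in the strip, whose width is a negative power of $n$, and $\log n$ grows at the rate $m^2$. The space $Y_\omega$ allows $m$ of order $\omega(\log n)$, which explains \eqref{eq:O}.

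\item Several ingredients have precedents. The first wave is modeled on the Appell transform of a plane wave; this transform also underlies Escauriaza's example in narrow cones \cite{LS}. Passing from one Fourier mode to the next goes back to \cite{Plis,Miller}, and deforming a mode to make this passage possible goes back to Meshkov \cite{Meshkov}. Waves concentrated on thin sets are the known obstruction to $L^p$ Carleman estimates for gradient terms \cite{BKRS}.

\item Extending $w$ periodically gives a bounded counterexample on $\R^d$ whose drift is uniformly locally in every $L^r$, $r<\infty$. This drift is not in $L^r(\R^d)$, and we make no claim about the globally integrable controls used in \cite{SDY}.
\end{enumerate}

\section{Backward uniqueness under the integral condition}\label{sec:unique}

The argument combines the Dirichlet quotient method \cite{AN,BT,Ghi} with Yudovich's choice of a Lebesgue exponent depending on the solution \cite{Yud}. It is close in spirit to \cite{Kuk}.

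\begin{proof}[Proof of Theorem \ref{thm:BU}(i)]
We may assume $p<\infty$. Put $r_0=dp/(p-2)$ and $\beta(t)=1+\|a(t)\|_\omega$. Suppose that $w(t_0)\neq0$ for some $t_0>0$, and let $T'\leq T$ be the first later time at which $w$ vanishes. On $[t_0,T')$ define
\[
\Lambda=1-\Delta,\qquad N=\frac{\langle\Lambda w,w\rangle}{\|w\|_{L^2}^2}\geq1,\qquad X=\frac{\|(\Lambda-N)w\|_{L^2}^2}{N\|w\|_{L^2}^2}.
\]
Then $\|\Lambda w\|_{L^2}^2=N(N+X)\|w\|_{L^2}^2$. Let $h=\partial_tw+\Lambda w$, so that $|h|\leq(1+a)(|\nabla w|+|w|)$. By Lemma \ref{lem:energy}(ii), we may differentiate $N$, and
\[
\dot N=-2NX+\frac{2\langle h,(\Lambda-N)w\rangle}{\|w\|_{L^2}^2}\leq-NX+\frac{\|h\|_{L^2}^2}{\|w\|_{L^2}^2}.
\]
Applying \eqref{eq:GN} to $\phi=|\nabla w|+|w|$ yields, for all $r\geq r_0$,
\[
\frac{d}{dt}\log N\leq-X+C\beta^2\omega(r)^2(N+X)^{d/r}.
\]
When $X\geq N$, take $r=r_0$; Young's inequality bounds the right-hand side by $C\beta^p$. When $X<N$, take $r=\ell:=r_0+\log N$; then $(N+X)^{d/r}\leq C$. In both cases,
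\[
\dot\ell\leq C\beta^p\omega(\ell)^2.
\]
Since $\beta^p$ is integrable, \eqref{eq:O} shows that $N$ is bounded on $[t_0,T')$. Finally, \eqref{eq:GN} gives $|\langle h,w\rangle|\leq C\beta\|w\|_{H^1}^2$, hence $\frac{d}{dt}\log\|w\|_{L^2}\geq-C\beta N$. This contradicts $w(T')=0$.
\end{proof}

Theorem \ref{thm:shapes}(i) follows by applying this result to the difference of two solutions.

\section{Extinction in finite time}\label{sec:ext}

We prove a version of Theorem \ref{thm:BU}(ii) that allows a reaction term. The theorem is the case $\mathcal R=0$, with $w$ and $b$ extended trivially to the remaining $d-2$ variables.

\begin{Proposition}\label{prop:ext}
Assume that \eqref{eq:O} fails. Let $\mathcal R(t,\xi)=\sum_{l=2}^5c_l(t)\xi^l$ with real $c_l\in C^\infty([0,1])$, and let $\eta\in(0,1)$. There are $T\in(0,\eta]$ and real smooth $w,b$ on $[0,T)\times\T^2$ such that
\[
Pw=\mathcal R(t,w)+b^T\nabla w,\qquad |w|\leq\eta,\qquad \sup_{t<T}\|b(t)\|_\omega\leq C_0,
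\]
where $C_0$ is an absolute constant. The function $w(0)$ has no flat critical point. As $t\to T$, $w(t)\to0$ in $C^2$ and $b(t)\to0$ in every $L^r$ with $r<\infty$.
\end{Proposition}

The proof has three parts.
\begin{enumerate}
\item An algebraic identity turns the error of an approximate solution into a drift, provided that the error is supported away from flat critical points.
\item We build an approximate solution that vanishes in finite time.
\item We verify that its error has the required support and size.
\end{enumerate}

\subsubsection*{Preliminary lemma}

A drift has no effect at a critical point, so one cannot simply divide the error by the gradient. The next lemma corrects the function without moving its critical points.

\begin{Lemma}\label{lem:absorb}
Let $F$, $H$, $b_0$, $\mathcal R$ and $n=n(t)\geq1$ be smooth and real, with
\[
PF=\mathcal R(t,F)+b_0^T\nabla F+H.
\]
Suppose that $Q=|D^2F|^2+n^2|\nabla F|^2$ is positive on $\operatorname{supp}H$. Let $q=H/(2Q)$, extended by zero, and set
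\[
w=F+q|\nabla F|^2,\qquad K=2qD^2F+\nabla q\,\nabla F^T.
\]
Then $\nabla w=(\Id+K)\nabla F$. If $|K|\leq1/2$, then $Pw=\mathcal R(t,w)+b^T\nabla w$ for the smooth field
\begin{equation}\label{eq:drift}
b=(\Id+K)^{-T}\Big(b_0+(2n^2q+Pq-c_{\mathcal R}q)\nabla F+2q\nabla PF-4D^2F\,\nabla q\Big),
\end{equation}
where $c_{\mathcal R}=\int_0^1\partial_\xi\mathcal R(t,F+s(w-F))\,ds$.

Suppose in addition that, at a given point, $|\dot n|\leq n^3$ and there are positive numbers $M,C_1,\varepsilon$ with
\begin{equation}\label{eq:hyp}
\begin{gathered}
Q^{1/2}\geq n^2M/C_1,\qquad |\partial^\alpha F|\leq C_1n^{|\alpha|}M\quad(1\leq|\alpha|\leq4),\\
|\partial^\alpha H|\leq\varepsilon n^{2+|\alpha|}M\quad(|\alpha|\leq2).
\end{gathered}
\end{equation}
Then, at that point, $|K|\leq C\varepsilon$ and $|\partial^\alpha(w-F)|\leq C\varepsilon n^{|\alpha|}M$ for $|\alpha|\leq2$. If also $b_0=0$, $|c_{\mathcal R}|\leq n^2$ and $|K|\leq1/2$, then $|b|\leq C\varepsilon n$. Here $C$ depends only on $C_1$ and $d$.
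\end{Lemma}
\begin{proof}
The function $q$ is smooth because $\{Q>0\}$ is an open neighborhood of $\operatorname{supp}H$. The formula for $\nabla w$ is the product rule. Since $P|\nabla F|^2=2\nabla F^T\nabla PF-2|D^2F|^2$, we have
\[
P(q|\nabla F|^2)=|\nabla F|^2Pq+2q\nabla F^T\nabla PF-4\nabla F^TD^2F\,\nabla q-2q|D^2F|^2.
\]
Only the last term lacks a factor $\nabla F$, and $H-2q|D^2F|^2=2n^2q|\nabla F|^2$. Also $\mathcal R(t,w)-\mathcal R(t,F)=c_{\mathcal R}q|\nabla F|^2$. Hence $Pw-\mathcal R(t,w)$ is the scalar product of $\nabla F$ with the vector in large parentheses in \eqref{eq:drift}. Substituting $\nabla F=(\Id+K)^{-1}\nabla w$ proves the first part.

Under \eqref{eq:hyp}, $|\partial^\alpha Q|\leq Cn^{4+|\alpha|}M^2$, and therefore $|\partial^\alpha q|\leq C\varepsilon n^{|\alpha|-2}/M$, for $|\alpha|\leq2$. Inserting this in the formulas for $K$, $w$ and $b$ gives the bounds.
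\end{proof}

\subsubsection*{Frequencies and times}

We first regularize $\omega$. For $\ell\geq0$ let
\begin{equation}\label{eq:mu}
\mu(\ell)=\inf_{r\geq2}\omega(r)(1+\ell/r).
\end{equation}
This function is positive, concave and nondecreasing, and it grows at most linearly. Splitting the range of $r$ into dyadic intervals gives
\[
\int_0^\infty\frac{d\ell}{\mu(\ell)^2}\leq\sum_{l\geq1}\int_0^\infty\frac{d\ell}{\omega(2^l)^2(1+2^{-l-1}\ell)^2}=\sum_{l\geq1}\frac{2^{l+1}}{\omega(2^l)^2}<\infty,
\]
because \eqref{eq:O} fails. In particular $\mu(\ell)\to\infty$.

Let $n_0$ be large, depending on $\omega$, $\mathcal R$ and $\eta$. In the rest of this section, $c$, $C$ and the constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $n_0\to\infty$, uniformly in $j$ and in the space-time variables. Starting from $t_0=0$, define
\[
m_j=\mu(\log n_j),\qquad n_{j+1}=n_j+m_j,\qquad \tau_j=\frac1{n_jm_j},\qquad t_{j+1}=t_j+\tau_j.
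\]
The numbers $m_j$ are large, but at most a multiple of $\log n_j$ depending on $\omega$. Concavity gives $0\leq m_{j+1}/m_j-1\leq m_j/n_j$. It follows that
\[
T:=\sum_j\tau_j\leq2\int_{\log n_0}^\infty\frac{d\ell}{\mu(\ell)^2}\leq\eta.
\]
We call $[t_j,t_{j+1}]$ the $j$th \emph{step}, and
\[
J_j=[t_j+\delta\tau_j,\ t_{j+1}-\delta\tau_j]
\]
its \emph{free interval}. Here $\delta\in(0,1/4)$ is an absolute constant, fixed in Lemma \ref{lem:beam}. A time in $[0,T)$ that is not interior to a free interval is a \emph{transition time}. We also use the integers
\[
k_j=\lfloor n_j\rfloor,\qquad \kappa_j=\lceil5\tau_j^{-1/2}\rceil.
\]
On the $j$th step we drop the index from $m_j,\tau_j,k_j,\kappa_j$. Note that $25\leq\kappa^2\tau\leq26$, $m+n_j^{1/4}=o(\kappa)$ and $\kappa=o(n_j)$.

We now interpolate the frequencies. The piecewise affine function with values $1/n_j$ at $t_j$ has slope $-m_j^2/n_{j+1}$ on the $j$th step. Consecutive slopes differ by $O(m_j^3/n_j^2)$. Round the corner at each $t_j$, $j\geq1$, by local convolution with an even mollifier of radius $\delta\tau_j$, and call the result $1/n(t)$. It is still affine on every $J_j$. Put $\gamma=\dot n/n$ and observe that $\dot\gamma-\gamma^2=-n\,(1/n)''$. On the $j$th step,
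\begin{equation}\label{eq:n}
\begin{gathered}
|n-k_j|,\ |n-k_{j+1}|\leq m+2,\qquad \gamma=m^2(1+o(1)),\\
|\dot\gamma|\leq Cm^4,\qquad |\ddot\gamma|\leq Cm^4/\tau,\qquad \dot\gamma=\gamma^2\ \text{ on }J_j.
\end{gathered}
\end{equation}
Finally, define an amplitude $g(t)$ by
\[
\dot g/g=\gamma/2-n^2,\qquad g(0)=e^{-n_0^2}.
\]
Since $\frac d{dt}n^{3/2}=\frac32\gamma n^{3/2}\leq n^2-\gamma/2$, we have
\begin{equation}\label{eq:g}
g\leq e^{-n^{3/2}},\qquad\text{and}\qquad e^{-n_j}g(t_j)\leq g(t)\leq g(t_j)\ \text{ on the $j$th step}.
\end{equation}

\subsubsection*{The background wave}

Write $(x,y)$ for a point of $\T^2$, with $|y|\leq\pi$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set
\[
M_0=g\,e^{\gamma y^2/4},\qquad \Theta=\zeta\big(n(\pi-|y|)\big)\,M_0\cos(ny).
\]
The cutoff makes $\Theta$ smooth and periodic, although $n(t)$ need not be an integer. It acts only on the set $\Sigma=\{\pi-|y|\leq1/n\}$, which we call the \emph{seam}. Outside the seam,
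\begin{align*}
\partial_t\Theta&=M_0\Big[\Big(\frac\gamma2-n^2+\frac{\dot\gamma y^2}4\Big)\cos(ny)-\dot n\,y\sin(ny)\Big],\\
\partial_y^2\Theta&=M_0\Big[\Big(\frac\gamma2-n^2+\frac{\gamma^2y^2}4\Big)\cos(ny)-\gamma n\,y\sin(ny)\Big].
\end{align*}
Since $\dot n=\gamma n$, we obtain
\begin{equation}\label{eq:PTheta}
P\Theta=\tfrac14(\dot\gamma-\gamma^2)y^2\,\Theta\qquad\text{outside }\Sigma.
\end{equation}
In particular, $P\Theta=0$ outside the seam during the free intervals. By \eqref{eq:n},
\begin{equation}\label{eq:Theta}
\begin{aligned}
|\partial^\alpha\Theta|&\leq Cn^{|\alpha|}M_0&&\text{everywhere, for }|\alpha|\leq4,\\
|\partial^\alpha P\Theta|&\leq Cm^4n^{|\alpha|}M_0&&\text{outside $\Sigma$, for }|\alpha|\leq2.
\end{aligned}
\end{equation}

\subsubsection*{The concentrated wave}

The second wave oscillates in $x$ and has the envelope
\[
E_j(y)=\exp\big(n_j^{1/8}-n_j^{1/4}(1+\cos y)\big).
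\]
On the $j$th step put $M_1=gE_j$. Since $\gamma=o(n^{1/8})$ and $1+\cos y\geq2(\pi-|y|)^2/\pi^2$,
\begin{equation}\label{eq:dom}
M_0\leq n^{-10}M_1\ \text{ on }\Sigma,\qquad M_1\leq n^{-10}M_0\ \text{ when }\pi-|y|\geq4n_j^{-1/16}.
\end{equation}

During the step we pass from $G_j=g(t)E_j(y)e^{ik_jx}$ to $G_{j+1}$. The winding number in $x$ changes, so zeros must occur. We arrange that they occur only while the heat equation is solved exactly. Let $Z_j$ solve $PZ_j=0$ for $t\geq t_j$, with
\[
Z_j(t_j)=g(t_j)E_j\Big[(\cos2z+i\sin z)\,e^{ik_jx}+\tfrac18e^{ik_{j+1}x}\Big],\qquad z=\kappa(y-\pi).
\]
The factor $\cos2z+i\sin z$ can be deformed to $1$ without vanishing. Its mean is zero, however, so the heat flow damps it and lets the higher frequency $k_{j+1}$ take over.

Take a smooth nonnegative partition of unity $\chi^-+\chi+\chi^+=1$ on the step, obtained by rescaling a fixed one. We require $\chi^-=1$ near $t_j$ and $\chi^-=0$ for $t\geq t_j+\delta\tau$. Likewise, $\chi^+=1$ near $t_{j+1}$ and $\chi^+=0$ for $t\leq t_{j+1}-\delta\tau$. Define
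\[
B=\chi^-G_j+\chi Z_j+\chi^+G_{j+1}.
\]
Then $B$ is smooth on $[0,T)\times\T^2$, and $PB=0$ during the free intervals.

\begin{Lemma}\label{lem:beam}
Write $B=M_1e^{ikx}A$ on the $j$th step. For a suitable absolute $\delta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|\partial_t^{\alpha_0}\partial_x^{\alpha_1}\partial_y^{\alpha_2}A|\leq C\kappa^{2\alpha_0+\alpha_2}m^{\alpha_1}$ for $|\alpha|\leq4$.
\item $|A|\geq c$ at transition times.
\item $|\partial_y(E_jA)|\geq c\kappa E_j$ on the seam during $J_j$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Put $s=\kappa^2(t-t_j)\in[0,26]$ and let $\Xi$ be a standard Gaussian variable. For an integer $\nu$ with $|\nu|\leq2$,
\[
e^{(t-t_j)\partial_y^2}\big(E_je^{i\nu z}\big)=E_je^{i\nu z}\ \mathbb E\bigg[e^{i\nu\sqrt{2s}\,\Xi}\,\frac{E_j(y+\sqrt{2s}\,\Xi/\kappa)}{E_j(y)}\bigg].
\]
The logarithm of the ratio, and each of its $y$-derivatives, is at most $8n_j^{1/4}|\Xi|/\kappa=o(1)|\Xi|$ in absolute value. The expectation is therefore $e^{-\nu^2s}+o(1)$, and its $y$-derivatives of orders one to four are $o(1)$.

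Let $\phi=(k_{j+1}-k_j)x$ and $\rho_l=g(t_j)e^{-k_{j+l}^2(t-t_j)}/g(t)$ for $l=0,1$. By \eqref{eq:n},
\[
\rho_l(t_j)=1,\qquad |(\log\rho_l)'|\leq3/\tau,\qquad |(\log\rho_l)''|\leq C/\tau^2.
\]
Moreover, $E_{j+1}/E_j=1+o(1)$ in $C^4$. Consequently
\begin{equation}\label{eq:A}
A=\chi^-+\chi\Big[\rho_0\big(e^{-4s}\cos2z+ie^{-s}\sin z\big)+\tfrac18\rho_1e^{i\phi}\Big]+\chi^+e^{i\phi}+o(1),
\end{equation}
and the $y$-derivative of the remainder is $o(\kappa)$. The same formulas prove (i): $A$ depends on $x$ only through $e^{i\phi}$, time derivatives of the heat flows above equal second $y$-derivatives, and $\tau^{-1}\leq\kappa^2$.

For $t\leq t_j+\delta\tau$, formula \eqref{eq:A} reads
\[
A=\big(1-2\chi\sin^2z+i\chi\sin z\big)+\tfrac18\chi e^{i\phi}+O(\delta)+o(1),
\]
where the constant in $O(\delta)$ does not depend on $\delta$. The term in parentheses has modulus at least $1/4$. Indeed, its real part is at least $1/2$ when $\chi\sin^2z\leq1/4$, and its imaginary part has modulus at least $1/4$ otherwise. We fix $\delta$ so that $|A|\geq1/10$ at these times.

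For $t\geq t_{j+1}-\delta\tau$ we have $\chi^-=0$ and $s\geq18$. The coefficient of $e^{i\phi}$ in \eqref{eq:A} is then at least $e^{-3}/8$, while the term containing $\rho_0$ has modulus at most $2e^{-15}$. This proves (ii).

On the seam, $z=o(1)$ modulo $2\pi$. During $J_j$, differentiating \eqref{eq:A} there gives $\partial_yA=\kappa(i\rho_0e^{-s}+o(1))$. Since $E_j'/E_j=o(\kappa)$, (iii) follows.
\end{proof}

By (i), a derivative falling on $A$ gains a factor $\kappa/n$ or better. We also have
\[
PB=M_1e^{ikx}\Big[\partial_tA+(\dot g/g+k^2)A-2ik\,\partial_xA-\partial_x^2A-E_j^{-1}\partial_y^2(E_jA)\Big],
\]
and each term in the bracket is $O(nm)$. With \eqref{eq:n}, this gives
\begin{equation}\label{eq:B}
\begin{aligned}
|\partial^\alpha B|&\leq Cn^{|\alpha|}M_1\big(|A|+\kappa/n\big)&&(|\alpha|\leq4),\\
|\partial^\alpha PB|&\leq Cm\,n^{1+|\alpha|}M_1&&(|\alpha|\leq2).
\end{aligned}
\end{equation}

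\subsubsection*{The reaction term}

Let $F^0=\Theta+\operatorname{Re}B$. On the $j$th step, its derivatives of order at most four are bounded by $\bar g=Cn_j^4e^{n_j^{1/8}}g(t_j)$. A contraction in $C([t_j,t_{j+1}],C^4(\T^2))$ gives a solution of
\[
P\psi=\mathcal R(t,F^0+\psi),\qquad \psi(t_j)=0,
\]
which is smooth by parabolic regularity. Since $\mathcal R$ vanishes to second order at $\xi=0$, the norm of $\psi$ in this space is at most a multiple of $\bar g^2$ depending on $\mathcal R$. The equation gives the same bound for all its space-time derivatives of order at most four. By \eqref{eq:g}, $\bar g^2\leq e^{-n}g$ throughout the step.

Our approximate solution is $F=F^0+\chi\psi$. It is smooth across the times $t_j$, near which $\chi$ vanishes. Its error is
\[
H:=PF-\mathcal R(t,F)=P\Theta+\operatorname{Re}PB+H_{\mathcal R},
\]
where
\[
H_{\mathcal R}=\dot\chi\psi+\chi\mathcal R(t,F^0+\psi)-\mathcal R(t,F).
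\]
The term $H_{\mathcal R}$ vanishes during the free intervals, where $\chi=1$, and
\begin{equation}\label{eq:small}
|\partial^\alpha(\chi\psi)|\leq n^{-20}g\quad(|\alpha|\leq4),\qquad |\partial^\alpha H_{\mathcal R}|\leq n^{-20}g\quad(|\alpha|\leq2).
\end{equation}
Recall also that $g\leq M_0$.

\subsubsection*{From the approximate solution to an exact one}

\begin{proof}[Proof of Proposition \ref{prop:ext}]
We apply Lemma \ref{lem:absorb} with $b_0=0$. By \eqref{eq:PTheta}, $H$ vanishes outside the seam during the free intervals. So it suffices to verify \eqref{eq:hyp} at transition times and on the seam. We use
\[
M=\begin{cases}M_0+M_1&\text{at transition times},\\ M_1(|A|+\kappa/n)&\text{on the seam at all other times}.\end{cases}
\]
The upper bounds on $F$ follow from \eqref{eq:Theta}, \eqref{eq:dom}, \eqref{eq:B} and \eqref{eq:small}.

For the lower bound, put $\mathcal D=Q^{1/2}/n^2$. The background does not depend on $x$. Thus $-\partial_xF/n$ and $-\partial_x^2F/n^2$ are the imaginary and real parts of $M_1e^{ikx}A$, up to errors $O(M_1m/n+n^{-20}g)$. Everywhere, therefore,
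\begin{equation}\label{eq:D1}
\mathcal D\geq M_1\big(|A|-Cm/n\big)-n^{-10}M_0.
\end{equation}
Outside the seam, $-\partial_yF/n$ and $-\partial_y^2F/n^2$ equal $M_0\sin(ny)$ and $M_0\cos(ny)$, up to errors $o(M_0)+O(M_1\kappa/n)$. Hence
\begin{equation}\label{eq:D2}
\mathcal D\geq M_0/2-CM_1\kappa/n\qquad\text{outside }\Sigma.
\end{equation}
At transition times $|A|\geq c$, by Lemma \ref{lem:beam}(ii). Adding \eqref{eq:D1} and \eqref{eq:D2} then gives $\mathcal D\geq cM$ outside the seam. On the seam, the same conclusion follows from \eqref{eq:D1} and \eqref{eq:dom}.

It remains to consider the seam during a free interval. Let $A_1=\partial_y(E_jA)/E_j$. There, $\partial_yF$ and $-\partial_x\partial_yF/n$ are the real and imaginary parts of $M_1e^{ikx}A_1$, up to errors $o(\kappa M_1)$. Lemma \ref{lem:beam}(iii) gives $\mathcal D\geq cM_1\kappa/n$. Adding \eqref{eq:D1} and using $m=o(\kappa)$, we again obtain $\mathcal D\geq cM$.

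We turn to the error. For $|\alpha|\leq2$, at transition times outside the seam,
\[
|\partial^\alpha H|\leq Cn^{|\alpha|}\big(nmM_1+m^4M_0\big).
\]
On the seam, the background contributes at most $Cn^{2+|\alpha|}M_0\leq Cn^{|\alpha|-7}M$, and $PB$ contributes only at transition times. Thus \eqref{eq:hyp} holds on $\operatorname{supp}H$ with $\varepsilon=Cm/n$. By \eqref{eq:dom}, it holds with $\varepsilon=Cm^4/n^2$ at those points where $\pi-|y|\geq4n_j^{-1/16}$.

Since $\varepsilon=o(1)$, we have $|K|\leq1/2$, and Lemma \ref{lem:absorb} gives an exact solution $w$. It satisfies
\[
\|w(t)\|_{C^2}\leq Cn^2e^{n_j^{1/8}}g(t).
\]
By \eqref{eq:g}, this is $o(1)$ uniformly in time and tends to zero as $t\to T$. In particular $|w|\leq\eta$ and $|c_{\mathcal R}|\leq1$. The drift vanishes outside $\operatorname{supp}H$, and
\[
|b|\leq Cm\,\mathbf 1_{\{\pi-|y|\leq4n_j^{-1/16}\}}+Cm^4/n.
\]
With $\ell=\log n_j$, this gives
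\[
\|b(t)\|_{L^r}\leq C\mu(\ell)e^{-\ell/(16r)}+Cm^4/n.
\]
For fixed $r$, the right-hand side tends to zero as $j\to\infty$. By \eqref{eq:mu}, its first term is at most $C\omega(r)(1+\ell/r)e^{-\ell/(16r)}\leq C\omega(r)$. Its second term is at most $\omega(2)$ when $n_0$ is large. Hence $\|b(t)\|_\omega\leq C_0$.

Finally, $t=0$ is a transition time, so $Q>0$ on the whole torus at that time. If $\nabla w(0)$ vanishes at a point, so does $\nabla F(0)$. Differentiating $\nabla w=(\Id+K)\nabla F$ at that point gives $D^2w=(\Id+K)D^2F\neq0$.
\end{proof}

\section{Erasing and merging shapes}\label{sec:shapes}

We rescale time so that the diffusion coefficient is one. The horizon becomes $\bar T=\sigma^2/2$, and $W,u,v$ are multiplied by a constant. The arguments below work for any positive horizon. We first consider
\begin{equation}\label{eq:b}
Pf=I(f)+b^T\nabla f.
\end{equation}
A solution of \eqref{eq:b} solves \eqref{eq:main} with
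\begin{equation}\label{eq:u}
v=0,\qquad u=\frac{b^T\nabla f}{|\nabla f|}\mathbf 1_{\{\nabla f\neq0\}},
\end{equation}
and $|u|\leq|b|$. To use Proposition \ref{prop:ext}, we must bring a given image exactly onto the trajectory it provides. We do so first approximately, and then exactly.

\subsection{Approximate steering}

We apply \eqref{eq:b} componentwise to vector-valued images, and write $\Phi_t$ for its flow when $b=0$. The rearrangement in the next proof is of a familiar type; compare \cite{BG}.

\begin{Lemma}\label{lem:stir}
Let $h:\T^d\to(0,1)^\nu$ be smooth and let $\epsilon>0$. There is $s_0>0$ with the following property. Let $s\in(0,s_0]$, and let $f_0:\T^d\to[0,1]^\nu$ be measurable, with the convex hull of its essential range containing all values of $h$. Then some smooth field $b$ steers $f_0$ to a smooth state satisfying $\|f(s)-h\|_{C^5}<\epsilon$.
\end{Lemma}
\begin{proof}
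Choose $s_0$ so that $\|\Phi_th-h\|_{C^5}<\epsilon/2$ for $t\leq s_0$. Suppose that images $h_l$ converge weakly in $L^2$ to $h$. By Duhamel's formula,
\[
\|\Phi_th_l-\Phi_th\|_{L^2}\leq\|e^{t\Delta}(h_l-h)\|_{L^2}+C\int_0^t\|\Phi_{t'}h_l-\Phi_{t'}h\|_{L^2}\,dt'.
\]
The first term on the right is bounded, is nonincreasing in $t$, and tends to zero for each $t>0$. Gronwall's lemma gives convergence in $L^2$, uniformly on $[s/2,s]$. Since $I$ is a polynomial on $[0,1]$, the functions $\Phi_th_l$ are smooth and bounded in $C^6$ on that interval, so the convergence holds in $C^5$. It is therefore enough to reach any weak neighborhood of $h$ in a time less than $s/2$, and then to set $b=0$.

Divide the torus into small cubes. On each cube, write the mean of $h$ as a finite convex combination of points in the essential range of $f_0$. Fill the cube, up to a small measure, with finitely many disjoint closed balls, labeled by these points in approximately the corresponding proportions of volume. The function equal to the label on each ball, and to zero elsewhere, is then weakly close to $h$.

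For each ball, choose a Lebesgue point of $f_0$ at which $f_0$ is close to the label, all these points being distinct. Shrink each ball homothetically about its center. Then translate the small balls until they are centered at the chosen points. Because $d\geq2$, the centers can follow paths without collisions, and the balls stay disjoint if they are small enough. Cutting off the velocity fields extends these motions to a smooth isotopy $\varphi_t$, $0\leq t\leq1$, with $\varphi_0=\mathrm{id}$, stationary near both ends. By the Lebesgue point property, $f_0\circ\varphi_1$ is close in mean to the label on each ball. Hence it is weakly close to $h$.

The function $f_0\circ\varphi_t$ solves $\partial_tf=\hat b^T\nabla f$, where $\hat b=(D\varphi_t)^{-1}\partial_t\varphi_t$. Use the field $b(t)=\lambda\hat b(\lambda t)$ on $[0,1/\lambda]$. In the time variable $\lambda t$, equation \eqref{eq:b} becomes
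\[
\partial_tf=\hat b^T\nabla f+\lambda^{-1}(\Delta f+I(f)).
\]
Its $L^2$ stability estimate is uniform in $\lambda\geq1$, since $\operatorname{div}\hat b$ is bounded. Comparing with the transport of a smooth approximation of $f_0$, we find that the state reached tends to $f_0\circ\varphi_1$ in $L^2$ as $\lambda\to\infty$.
\end{proof}

\subsection{Exact steering}

\begin{Lemma}\label{lem:capture}
Let $f_*$ be a smooth solution of \eqref{eq:b} on $[s_1,s_2]\times\T^d$, with smooth drift $b_*$. Suppose that $0<f_*<1$ and that $f_*(t)$ has no flat critical point for any $t\in[s_1,s_2]$. Every smooth image sufficiently close to $f_*(s_1)$ in $C^5$ can be steered on $[s_1,s_2]$ exactly to $f_*(s_2)$, by a smooth field $b$ with $|b-b_*|\leq1$.
\end{Lemma}
\begin{proof}
Let $\bar f$ solve \eqref{eq:b} with drift $b_*$, starting from the given image. As that image tends to $f_*(s_1)$ in $C^5$, Schauder estimates show that $\bar f\to f_*$ with all derivatives of order at most four. Let $\chi(t)$ be smooth, equal to $1$ near $s_1$ and to $0$ near $s_2$. The function $F=\chi\bar f+(1-\chi)f_*$ satisfies $PF=I(F)+b_*^T\nabla F+H$, where
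\[
H=\dot\chi(\bar f-f_*)+\chi I(\bar f)+(1-\chi)I(f_*)-I(F).
\]
This error vanishes near $s_1$ and $s_2$, and it tends to zero with its derivatives of order at most two. Meanwhile, $|D^2F|^2+|\nabla F|^2$ stays bounded below.

Apply Lemma \ref{lem:absorb} with $n=1$ and $b_0=b_*$, taking for $\mathcal R$ the polynomial that equals $I$ on $[0,1]$. The resulting solution agrees with $F$ near both ends, and it takes its values in $(0,1)$ once $H$ is small. By \eqref{eq:drift}, its drift tends uniformly to $b_*$.
\end{proof}

\subsection{Proof of the theorem on shapes}

If $Y=L^r$ with $r<\infty$, then $Y$ contains a space $Y_\omega$ for which \eqref{eq:O} fails, for instance the one with linear $\omega$. It therefore suffices to construct $u\in L^\infty([0,\bar T],Y_\omega)$ when \eqref{eq:O} fails.

\begin{proof}[Proof of Theorem \ref{thm:shapes}(ii)]
If the condition on $\theta(0)$ is violated, then $f_0-\theta(0)$ has one sign and is not zero. By Lemma \ref{lem:energy}(iii), no control achieves $f(\bar T)=\theta(\bar T)$.

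Suppose that the condition holds, so that $0<\theta<1$ at all times. By continuity in $L^2$, there are $\eta_0>0$ and $s_1\in(0,\bar T/2)$ such that
\[
\operatorname{ess\,inf}\Phi_tf_0<\theta(s_1)-\eta_0,\qquad \operatorname{ess\,sup}\Phi_tf_0>\theta(s_1)+\eta_0\qquad(0\leq t\leq s_1).
\]
Let $\Gamma(t)=\exp\int_{s_1}^tI'(\theta)$. Using the polynomial expression of $I$, put
\[
\mathcal R(t,\xi)=\Gamma^{-1}\big(I(\theta+\Gamma\xi)-I(\theta)-I'(\theta)\Gamma\xi\big).
\]
Apply Proposition \ref{prop:ext} with the time origin moved to $s_1$, and regard its solution $w$ and its drift $b_*$ as defined on $\T^d$. For small $\eta$, the function
\[
f_*=\theta+\Gamma w
\]
takes its values in $(0,1)$, solves \eqref{eq:b} with drift $b_*$, and satisfies $|f_*(s_1)-\theta(s_1)|\leq\eta_0$. It reaches $\theta$ at the time $s_3=s_1+T<\bar T$. By compactness, it has no flat critical point on some interval $[s_1,s_2]$ with $s_1<s_2<s_3$.

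Let $\epsilon$ be a tolerance allowed by Lemma \ref{lem:capture}. Take $s\leq\min(s_0,s_1)$, where $s_0$ is given by Lemma \ref{lem:stir} for $h=f_*(s_1)$. We use, in order,
\begin{enumerate}
\item the zero drift on $[0,s_1-s]$;
\item the drift of Lemma \ref{lem:stir} on $[s_1-s,s_1]$;
\item the drift of Lemma \ref{lem:capture} on $[s_1,s_2]$;
\item the drift $b_*$ on $[s_2,s_3)$, and zero afterwards.
\end{enumerate}
This drift belongs to $L^\infty([0,\bar T],Y_\omega)$, and the solution equals $\theta$ from time $s_3$ on. Formula \eqref{eq:u} gives the required control.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shapes}(iii)]
Write $f^0,f^1$ for the two solutions. If one shape contains the other, Lemma \ref{lem:energy}(iii) shows that they differ at the final time.

Otherwise, the essential range of $(\mathbf 1_{S_0},\mathbf 1_{S_1})$ contains $(1,0)$, $(0,1)$ and $(0,0)$. The square $[1/8,3/8]^2$ lies in the interior of the triangle with these vertices. Let $\theta$ be the uniform solution with $\theta(0)=1/4$. Choose $s_1<\bar T/2$ so small that $|\theta-1/4|\leq1/32$ on $[0,2s_1]$, and that the convex hull of the essential range of $\Phi_t(\mathbf 1_{S_0},\mathbf 1_{S_1})$ contains the square for all $t\leq s_1$. This is possible by continuity in $L^2$.

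Construct $f_*$ as in the preceding proof, with $\eta\leq s_1$ so small that $1/8\leq f_*(s_1)\leq3/8$. Follow the same four stages up to time $s_3$, but apply Lemma \ref{lem:stir} to the pair of images, with target
\[
\big(f_*(s_1),h_1\big),\qquad h_1=\tfrac14+\tfrac18\cos x_1.
\]
In the first three stages, take $u=0$ and $v=-b$, so that both images solve \eqref{eq:b}. This $v$ is admissible, because the inclusion $C^\infty\subset V$ is continuous by the closed graph theorem. In the fourth stage, use \eqref{eq:u} with $f=f^0$. Then $f^0(s_3)=\theta(s_3)$.

On $[s_1,s_3]$, the function $a=|u|+|v|$ satisfies $\|a(t)\|_{L^{2d}}\leq C_0\omega(2d)+1$, and
\[
|P(f^1-h_1)|\leq a|\nabla(f^1-h_1)|+C(1+a).
\]
Lemma \ref{lem:energy}(i) gives $\|f^1(s_3)-h_1\|_{L^2}^2\leq C(\epsilon^2+\eta)$, with $C$ independent of $\epsilon$ and $\eta$. Choose $\eta$, and then $\epsilon$, small enough. Then $f^1(s_3)$ exceeds $5/16$ on a set of positive measure and is below $3/16$ on another. Hence
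\[
\operatorname{ess\,inf}f^1(s_3)<\theta(s_3)<\operatorname{ess\,sup}f^1(s_3).
\]
By part (ii), a further control on $[s_3,\bar T]$ steers $f^1$ to $\theta(\bar T)$. It has no effect on the uniform solution $f^0=\theta$. Thus $f^0(\bar T)=f^1(\bar T)$.
\end{proof}

\section{Summary}

On $\T^d$, $d\geq2$, backward uniqueness holds for all drifts in $L^p_tY_\omega$, $p>2$, exactly when $\int^\infty\omega(r)^{-2}dr$ diverges. No Lebesgue bound with a finite spatial exponent is sufficient, however subcritical it is. For periodic shape alignment, the norm chosen for the normal velocity therefore decides whether information can be lost. Spatially bounded controls keep distinct images distinct. Controls in $L^r$ with $r<\infty$ can erase any nontrivial shape, and, under the assumptions of Theorem \ref{thm:shapes}(iii), only the comparison principle prevents two shapes from being merged. We have not addressed domains with boundary, divergence-free drifts, or whether minimizing controls for the alignment problem ever lose information in this way.

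\end{document}
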